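\documentclass[12pt]{article}

\usepackage[T1]{fontenc}
\usepackage{latexsym}
\usepackage{amsmath}
\usepackage{theorem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theorembodyfont{\rmfamily}
\newtheorem{example}[theorem]{Example}

\newcommand{\ebox}{\mbox{}\nobreak\hfill$\Box$}
\newenvironment{proof}{\noindent\textbf{PROOF.}}{\ebox\par\medskip}

\newcommand{\naf}{\mathord{\sim}}
\newcommand{\true}{\mathbf{t}}
\newcommand{\false}{\mathbf{f}}
\newcommand{\unk}{\mathbf{u}}
\newcommand{\hb}[1]{\mathrm{Hb}(#1)}
\newcommand{\tr}[1]{\mathrm{Tr}(#1)}
\newcommand{\pot}[1]{{#1}^{\bullet}}
\newcommand{\IF}{\leftarrow}
\newcommand{\Lor}{{\textstyle\bigvee}}

\begin{document}

\title{Unfolding Partiality by a Single Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The paper gives a short proof of a known theorem: the partial stable
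models of a ground, possibly infinite, disjunctive program correspond
one-to-one to the total stable models of its translation by doubling of
atoms. An interpretation is stable when it is the unique solution of a
certain system of inequalities. Substituting pairs of bits for the three
truth values turns the system of the program into the system of its
translation, and this is the whole proof. It uses no lemmas, case
distinctions or results from the literature. The argument condenses the
three-step proof of Seipel, Minker and Ruiz into one step, and it
replaces the much longer proof by unfounded sets due to Janhunen et al.
The characterization of partial stable models on which the latter proof
depends is recovered as a by-product.
\end{abstract}


\section{INTRODUCTION}

Answer set programming rests on the stable model semantics \cite{GL91},
under which every atom is either true or false. Partial stable models
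\cite{Prz91} admit undefined atoms as well, and they give a meaning to
many programs that have no total stable model. No separate solver is
required for them. Janhunen, Niemel\"a, Seipel, Simons and You
\cite{JNSSY} study a linear and modular translation $\tr{P}$ of a
disjunctive program $P$. Their main theorem
\cite[Theorems 3.6 and 3.14]{JNSSY} says that the total stable models of
$\tr{P}$ represent exactly the partial stable models of $P$.

This paper is concerned with the proof of that theorem. The proof in
\cite{JNSSY} imports two characterizations of stability by unfounded
sets \cite{ELS97,LRS97}, establishes five auxiliary results, and then
treats the two implications separately. We prove the same theorem, for
all ground disjunctive programs, finite or infinite, from two
observations:
\begin{itemize}
\item
stability, whether partial or total, means that a system of inequalities
has the candidate model as its unique solution, and
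\item
an inequality between three-valued quantities is a pair of inequalities
between bits.
\end{itemize}
When the system for $P$ is written out in bits, the result is the system
for $\tr{P}$. Satisfaction of rules and minimality are thus transferred
together, and in both directions at once.

We proceed as follows. Section~\ref{section:definitions} fixes the
terminology. The translation and the proof are given in
Section~\ref{section:partiality}, where we also compare the proof with
its predecessors and derive the characterization of \cite{ELS97} from
it. Section~\ref{section:conclusions} concludes.

Some remarks on the origin of the ideas are in order. As recounted in
\cite{JNSSY}, the correspondence was sketched for normal programs by
Schlipf \cite{Schlipf95}, and it was proved for disjunctive programs by
Seipel, Minker and Ruiz \cite{SMR97} and independently in \cite{JNSY00}.
The proof in \cite{SMR97} is the simplest earlier one that we know of and
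the closest to ours. It already avoids unfounded sets and compares the
models of the two reducts. Cabalar et al.\ \cite{COPV06} take a more
general route, which identifies partial stable models with the models
selected by partial equilibrium logic and reduces that logic to
equilibrium logic. Neither of our two observations is new in itself.
Pairs of truth values are standard in the theory of bilattices
\cite{Fitting91} and in approximation fixpoint theory \cite{DMT00}, and
they are applied to disjunctive programs in \cite{HAB22}. Expressing
minimality by adding the candidate as an upper bound is the idea of the
minimality test in \cite{Niemela96} and \cite[Section 4]{JNSSY}. Our
contribution is to combine the two so that the proof becomes one
substitution.


\section{DEFINITIONS AND NOTATIONS}
\label{section:definitions}

We work in the setting of \cite{JNSSY}. A {\em disjunctive program} $P$
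is a possibly infinite set of ground rules $A\IF B,\naf C$. Here
$A\neq\emptyset$, $B$ and $C$ are finite subsets of the Herbrand base
$\hb{P}$, and $\naf C=\{\naf c\mid c\in C\}$. The head $A$ is read as a
disjunction and the body as a conjunction. A program with variables
stands for its ground instantiation.

\subsection{PARTIAL AND TOTAL MODELS}

The truth values are $\false<\unk<\true$, and $\wedge$ denotes the
minimum. Negation $\naf$ exchanges $\false$ and $\true$ and fixes $\unk$.
A {\em partial interpretation} $M$ assigns a truth value $M(a)$ to each
$a\in\hb{P}$. We write $M^{\true}$, $M^{\unk}$ and $M^{\false}$ for the
sets of atoms with the respective values. If $M^{\unk}=\emptyset$, then
$M$ is {\em total} and may be identified with the set $M^{\true}$.
Interpretations are ordered atom by atom: $K\leq M$ means that
$K(a)\leq M(a)$ for all $a$ or, equivalently, that
$K^{\true}\subseteq M^{\true}$ and $K^{\false}\supseteq M^{\false}$.

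We put $M(\naf a)=\naf M(a)$. For a set $E$ of literals, $M(E)$ is the
minimum and $M(\Lor E)$ the maximum of their values, with
$M(\emptyset)=\true$. An interpretation is a {\em model} of a program if,
in each rule, the value of the body is at most that of the head.

\subsection{STABLE MODELS}

The reduct $P_M$ results from $P$ when each literal $\naf c$ is replaced
by the constant $M(\naf c)$. The Gelfond-Lifschitz reduct $P^M$ has the
rule $A\IF B$ for each rule $A\IF B,\naf C$ of $P$ with
$M(\naf C)=\true$.

\begin{definition}[Partial and total stable models]
\label{def:stable}
A partial interpretation $M$ is a partial stable model of $P$ if it is
minimal among the partial models of $P_M$. A total interpretation $M$ is
a (total) stable model of $P$ if it is minimal among the total models of
$P^M$.
\end{definition}

Spelled out, $K$ is a model of $P_M$ with $K\leq M$ precisely when
\begin{equation}
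\label{eq:system}
K(B)\wedge M(\naf C)\leq K(\Lor A),
\qquad\qquad
K(a)\leq M(a)
\end{equation}
for all rules $A\IF B,\naf C$ and all atoms $a$ of $P$. If $M$ is total,
the same holds with $P^M$ in place of $P_M$, as the inequality of a rule
with $M(\naf C)=\false$ is vacuous. Hence Definition~\ref{def:stable}
says that {\em $K=M$ is the one and only solution of (\ref{eq:system})}.
The unknown $K$ ranges over partial interpretations in the case of
partial stable models, and over total ones in the case of total stable
models.


\section{UNFOLDING PARTIALITY}
\label{section:partiality}

We begin by recalling the translation and then prove it correct. The
last subsection, which is not needed for the proof, makes the connection
with unfounded sets.

\subsection{TRANSLATION}

For each $a\in\hb{P}$ let $\pot{a}$ be a new atom, meaning that $a$ is
potentially true, and let $\pot{A}=\{\pot{a}\mid a\in A\}$. The program
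$\tr{P}$ of \cite{JNSSY} has the Herbrand base $\hb{P}\cup\pot{\hb{P}}$.
It consists of the rules
\[
A\IF B,\naf\pot{C};
\qquad
\pot{A}\IF\pot{B},\naf C;
\qquad
\pot{a}\IF a
\]
for all rules $A\IF B,\naf C$ and all atoms $a$ of $P$.

\begin{definition}[Correspondence equations \cite{JNSSY}]
A partial interpretation $M$ of $P$ and a total interpretation $N$ of
$\tr{P}$ correspond if the following hold, with $a$ ranging over
$\hb{P}$.
\begin{align*}
M^{\true}  &= \{a\mid a\in N,\ \pot{a}\in N\}       \tag{CE1}\\
M^{\false} &= \{a\mid a\notin N,\ \pot{a}\notin N\} \tag{CE2}\\
M^{\unk}   &= \{a\mid a\notin N,\ \pot{a}\in N\}    \tag{CE3}\\
\emptyset  &= \{a\mid a\in N,\ \pot{a}\notin N\}    \tag{CE4}
\end{align*}
\end{definition}

\begin{example}
The program $P=\{a\lor b\IF\naf c;\ c\IF\naf c\}$ has no total stable
model. It has two partial stable models. In both, $c$ and one of $a,b$
are undefined and the remaining atom is false. They correspond to the
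two stable models $\{\pot{a},\pot{c}\}$ and $\{\pot{b},\pot{c}\}$ of
$\tr{P}$.
\ebox
\end{example}

\subsection{CORRECTNESS OF THE TRANSLATION}

From now on the values of total interpretations of $\tr{P}$ are written
as bits, $0$ for false and $1$ for true.

\begin{theorem}
\label{theorem:main}
Let $P$ be a disjunctive program, and suppose that a partial
interpretation $M$ of $P$ and a total interpretation $N$ of $\tr{P}$
satisfy CE1--CE4. Then $M$ is a partial stable model of $P$ exactly when
$N$ is a total stable model of $\tr{P}$.
\end{theorem}

\begin{proof}
Write $\false=(0,0)$, $\unk=(0,1)$ and $\true=(1,1)$. The truth values
are then the pairs of bits $(x,y)$ with $x\leq y$. Their order, minimum
and maximum are computed coordinatewise, and
$\naf(x,y)=(\naf y,\naf x)$. The equations CE1--CE4 say that
$M(a)=(N(a),N(\pot{a}))$ for all $a$, so that
$M(\naf C)=(N(\naf\pot{C}),N(\naf C))$.

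Substitute $K(a)=(L(a),L(\pot{a}))$ in (\ref{eq:system}), where the new
unknown $L$ is a total interpretation of $\tr{P}$. The first
coordinates, the second coordinates, and the requirement that $K(a)$ be
a truth value give the three rows of the equivalent system
\begin{equation}
\label{eq:bits}
\begin{aligned}
L(B)\wedge N(\naf\pot{C}) &\leq L(\Lor A),
  &\qquad\quad L(a) &\leq N(a),\\
L(\pot{B})\wedge N(\naf C) &\leq L(\Lor\pot{A}),
  & L(\pot{a}) &\leq N(\pot{a}),\\
L(a) &\leq L(\pot{a}).
\end{aligned}
\end{equation}
Thus $K=M$ is the unique solution of (\ref{eq:system}) if and only if
$L=N$ is the unique solution of (\ref{eq:bits}). But (\ref{eq:bits}) is
the system (\ref{eq:system}) for the program $\tr{P}$ and the total
interpretation $N$.
\end{proof}

\begin{corollary}
For every disjunctive program $P$, the equations CE1--CE4 define a
bijection between the partial stable models of $P$ and the total stable
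models of $\tr{P}$.
\end{corollary}

\begin{proof}
The equation $M(a)=(N(a),N(\pot{a}))$ pairs off the partial
interpretations of $P$ with the total interpretations of $\tr{P}$ that
satisfy all rules $\pot{a}\IF a$. Every stable model of $\tr{P}$ is among
the latter, since these rules belong to every reduct. Now apply
Theorem~\ref{theorem:main}.
\end{proof}

Let us compare this with the proof of Seipel, Minker and Ruiz
\cite{SMR97}. We rely here on the outline in
\cite[Section 3.2]{JNSSY} and have not consulted the original text. That
proof first matches the models of the two reducts. It then matches their
minimal models by comparing the two orderings, and finally passes to
stable models by way of a general characterization of partial models. In
the proof above, the first step needs no argument of its own, because
the two translations of a rule are the two coordinates of one
inequality. The second step is absorbed by the same substitution,
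because the bound $K\leq M$ belongs to the system. The third step is
absent. The encoding is the same in both proofs, and the facts behind
their first two steps can be read off the two columns of
(\ref{eq:bits}). The gain over \cite{SMR97} is therefore one of economy,
and we do not claim a different underlying idea.

\subsection{UNFOUNDED SETS}

One reason given in \cite{JNSSY} for the longer proof is the information
that it provides on unfounded sets. These sets can be found in
(\ref{eq:bits}), too. A set $U\subseteq\hb{P}$ is {\em unfounded} for $P$
w.r.t.\ $M$ if each rule $A\IF B,\naf C$ of $P$ with
$A\cap U\neq\emptyset$ satisfies
\begin{equation}
\label{eq:unfounded}
C\cap M^{\true}\neq\emptyset
\quad\mbox{or}\quad
B\cap(U\cup M^{\false})\neq\emptyset
\quad\mbox{or}\quad
A\not\subseteq U\cup M^{\false}.
\end{equation}
It is {\em $M$-consistent} if $U\cap M^{\true}=\emptyset$. The following
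result of Eiter, Leone and Sacc\`a is a premise of the proof in
\cite{JNSSY}, whereas here it is a consequence.

\begin{theorem}{\bf\cite{ELS97}}
A partial interpretation $M$ of a disjunctive program $P$ is a partial
stable model exactly when (i) $M^{\true}$ is a minimal total model of
$P^M$ and (ii) $M^{\false}$ is maximal among the $M$-consistent unfounded
sets for $P$ w.r.t.\ $M$.
\end{theorem}

\begin{proof}
View $T=M^{\true}$ and $S=M^{\true}\cup M^{\unk}$ as total
interpretations, so that $P^S=P^M$. In terms of $X=\{a\mid L(a)=1\}$ and
$Y=\{a\mid L(\pot{a})=1\}$, the system (\ref{eq:bits}) asks for a model
$X\subseteq T$ of $P^S$ and a model $Y\subseteq S$ of $P^T$ with
$X\subseteq Y$. If $(T,S)$ is its unique solution, then the candidates
$(X,S)$ show that (i) holds, and the candidates $(T,Y)$ show that
\begin{center}
(ii$'$)\quad $S$ is minimal among the total models of $P^T$ that contain
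$T$.
\end{center}
Conversely, assume (i) and (ii$'$). Then $(T,S)$ is a solution, and in
any solution $(X,Y)$ we have $X=T$ by (i) and hence $Y=S$ by (ii$'$).

To see that (ii$'$) is (ii), let $U\supseteq M^{\false}$ and let
$Y=\hb{P}-U$, so that $Y$ ranges over the subsets of $S$. The set $U$ is
$M$-consistent exactly when $T\subseteq Y$. Condition
(\ref{eq:unfounded}) says that $C\cap T\neq\emptyset$,
$B\not\subseteq Y$ or $A\cap Y\neq\emptyset$. Since heads are non-empty,
it holds automatically for rules with $A\cap U=\emptyset$. Hence $U$ is
unfounded exactly when $Y$ is a model of $P^T$.
\end{proof}


\section{CONCLUSIONS}
\label{section:conclusions}

The paper proves directly from the definitions that partiality can be
unfolded from any ground disjunctive program. The translation $\tr{P}$
is the program $P$ written in two coordinates. Each rule yields one rule
per coordinate, negation exchanges the coordinates, and the rules
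$\pot{a}\IF a$ single out the pairs of bits that are truth values. In
these coordinates, partial stability for $P$ and total stability for
$\tr{P}$ are the same condition.


\end{document}
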